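# How Many Outliers Can Optimal Covariance Shrinkage Withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couillet and McKay (2014) computed the optimal Frobenius loss $D^\star$ of two shrinkage versions of Tyler's estimator, for centered elliptical samples whose number is proportional to their dimension $N$. They left the effect of outliers open. We consider real data and arbitrary outliers that are independent of the clean samples. For a bounded, nondegenerate population spectrum and a fixed number $k$ of outliers, we determine the worst-case limiting loss of both estimators under the best possible tuning. It exceeds $D^\star$ from an explicit value of $k$ onward (three in a standard example), and it tends to the loss of the identity matrix as $k$ grows. We then construct a tuning-free, polynomial-time estimator that tolerates any fraction of outliers below one half. Asymptotically, it does at least as well as optimal linear shrinkage of the clean subsample, provided the scatter matrix has bounded normalized Frobenius norm and spectral norm $o(\sqrt N)$. This is the exact limiting minimax risk over Frobenius balls with a large enough $o(\sqrt N)$ cap on the spectral norm. Examples show that independence, the bound one half, and the cap are all needed.

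## 1. Introduction

Covariance matrices in finance, genomics and array processing are often estimated from a number $n$ of samples comparable to their dimension $N$. The linear shrinkage of Ledoit and Wolf (2004) is the standard response to this scarcity. When the samples are also heavy-tailed or corrupted, it is commonly combined with the M-estimator of Tyler (1987). Two such combinations are the Abramovich–Pascal estimator (Abramovich and Spencer, 2007; Pascal et al., 2014) and the Chen estimator (Chen et al., 2011).

Couillet and McKay (2014), hereafter CM, analyzed both on clean elliptical data with $N/n\to c$. After optimal tuning, their normalized squared Frobenius loss tends to
$$D^\star(c,v)=\frac{cv}{c+v},$$
where $v$ is the limiting variance of the population eigenvalues. Linear shrinkage of the length-normalized samples reaches the same value. CM expected the two robust estimators to have an advantage over this simpler scheme once outliers are present, and asked which of the two would be better.

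The clean-data approximation has since been refined (Couillet et al., 2016; Romanov et al., 2023). With outliers, Morales-Jimenez et al. (2015) and Auguin et al. (2018) derived asymptotic equivalents for estimators of Maronna's type and compared weight functions. Existence conditions and breakdown points of regularized Tyler estimators are also known (Ollila and Tyler, 2014; Sun et al., 2014; Tyler et al., 2023). These show that high breakdown requires heavy shrinkage, but they do not give the resulting limiting risk.

Among general estimators, Chen et al. (2018) found minimax rates under contamination up to constants, and Novikov (2025) obtained nearly optimal polynomial-time estimators for $n\gtrsim N^2$. In our regime the identity matrix already has loss $v$, of the same order as $D^\star$, so the question is the constant. To our knowledge, it has not been determined under contamination.

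For outliers independent of the clean samples, we prove the following.

- Under the bounded-spectrum setting of CM (Assumption 2 below), the two estimators have the same explicit worst-case loss with $k$ outliers and the best tuning. It equals $D^\star$ only up to a finite critical $k$. Beyond that value, tunings that are optimal on clean data can produce a loss of order $N$.
- With fewer than half of the samples corrupted, a polynomial-time estimator matches the best nonnegative reweighting of the data, with leading constant one and an explicit remainder.
- For an outlier fraction $\epsilon<1/2$, the minimax risk over Frobenius balls with a suitable $o(\sqrt N)$ spectral cap tends to $D^\star(c/(1-\epsilon),v)$. The outliers cost exactly as much as deleting the same number of samples.

Section 2 contains the first two results and Section 3 the third, together with examples delimiting it. Section 4 concludes, and Section 5 gathers the proofs.

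*General notations:* For symmetric $N\times N$ matrices, $\langle A,B\rangle=\frac1N\operatorname{tr}AB$ and $|A|^2=\langle A,A\rangle$. We often use that $\langle A,B\rangle\ge0$ when $A,B\succeq0$. Spectral and Euclidean norms are written $\|\cdot\|$. We set $c_N=N/n$, and $\kappa$ denotes an absolute constant that may change between occurrences.

## 2. Main results

**Assumption 1 (Contaminated sample).** The indices of $x_1,\dots,x_n\in\mathbb R^N\setminus\{0\}$ are divided into an unknown set $O$ of $k$ outliers and a set $G$ of $n-k$ clean samples.

a. For $i\in G$, $x_i=\sqrt{\tau_i}\,z_i$. The $z_i$ are independent $\mathcal N(0,C)$ vectors, $\operatorname{tr}C=N$, and the $\tau_i>0$ are arbitrary.

b. The positions and values of the outliers are independent of the $z_i$.

The scales $\tau_i$ may depend on the $z_i$, so centered elliptical laws are covered. The outliers may depend on $C$ and on one another. By conditioning, we treat them as deterministic. We write
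$$P_i=N\frac{x_ix_i^T}{\|x_i\|^2},\qquad D(M)=|M-C|^2 .$$

**Assumption 2 (Growth rate and spectrum).** As $N\to\infty$, $c_N\to c\in(0,\infty)$. The matrices $C=C_N$ are positive definite and bounded in spectral norm. Their eigenvalue distributions converge to a law $\nu$ with $\nu(\{0\})=0$ and variance $v>0$.

For $\rho\in(0,1]$, let
$$T_\rho(M)=(1-\rho)c_N\sum_{i=1}^n\frac{x_ix_i^T}{x_i^TM^{-1}x_i}+\rho I .$$
The Abramovich–Pascal estimator $\hat C(\rho)$ solves $M=T_\rho(M)$. The Chen estimator $\check C(\rho)$ solves $M=T_\rho(M)/\langle T_\rho(M),I\rangle$. Both are multiples of a positive definite solution of
$$\Sigma=I+\theta\sum_{i=1}^n\frac{x_ix_i^T}{x_i^T\Sigma^{-1}x_i}.\tag{1}$$
Indeed, take $\Sigma=\hat C/\rho$ or $\Sigma=T_\rho(\check C)/\rho$, and put $s=\langle\Sigma,I\rangle$. Substitution gives (1) with, respectively,
$$\theta=c_N(1-\rho)\qquad\text{or}\qquad \theta s=c_N(1-\rho)/\rho.\tag{2}$$
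Conversely, any solution of (1) has $n\theta=\operatorname{tr}(I-\Sigma^{-1})<N$, so either relation in (2) can be solved for $\rho\in(0,1]$. For every finite sample, the two trace-normalized estimators therefore run through the same set
$$\mathcal P_N=\{\Sigma/\langle\Sigma,I\rangle:\ \Sigma\text{ solves (1) for some }\theta\ge0\}.$$

For $0\le\theta<\min\{1,c\}$, define $\beta\ge0$ and $a(\theta)$ by
$$\theta=c\int\frac{\beta x}{1+\beta x}\,\nu(dx),\qquad a(\theta)=\frac{\beta}{1-\theta}.$$
The function $a$ increases continuously from $0$ to $\infty$. Let $\theta^\star$ be the solution of $a(\theta^\star)=v/c$. Finally, set
$$L(t)=v(1-t)^2+ct^2 .$$
The minimum of $L$ is $D^\star(c,v)$, attained at $t^\star=v/(c+v)$.

**Theorem 1 (Best possible tuning).** *Let Assumptions 1 and 2 hold with $k\ge1$ fixed. Put*
$$a_k=a\big(\min\{1/k,\theta^\star\}\big),\qquad t_k=\frac{a_k}{1+a_k},\qquad D_k=L(t_k).$$
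*For every choice of outliers, almost surely,*
$$\limsup_N\ \inf_{M\in\mathcal P_N}D(M)\le D_k .$$
*If the outliers lie on one line through the origin, the infimum converges to $D_k$ almost surely.*

*Proof.* See Section 5.2.

The infimum allows tuning with knowledge of $C$. Even so, $D_k=D^\star(c,v)$ if and only if $k\le1/\theta^\star$. Moreover, $D_k\to v$ as $k\to\infty$, so a bounded number of outliers can remove almost all the benefit of the data.

By contrast, the normalized Ledoit–Wolf matrix $(1-t^\star)I+t^\star\frac1n\sum_iP_i$ keeps the limiting loss $D^\star$ for every $k=o(\sqrt N)$, because $|P_i|=\sqrt N$. In worst-case Frobenius loss, the ordering anticipated by CM is thus reversed.

The failure is more severe when the tuning does not anticipate the outliers. Let $\check\rho^\star$ be the optimal parameter of CM for the Chen estimator. In our notation (see Section 5.1),
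$$c(1-\check\rho^\star)/\check\rho^\star=\theta^\star(1+v/c).\tag{3}$$

**Theorem 2 (Tuning designed for clean data).** *Let Assumptions 1 and 2 hold with fixed $k>1/\theta^\star$. Suppose the outliers make angles $o(N^{-1/2})$ with a common line through the origin. Consider either of the following, with limits understood almost surely:*

a. *$M_N=\hat C(\rho_N)/\langle\hat C(\rho_N),I\rangle$, where $\rho_N/\langle\hat C(\rho_N),I\rangle\to c/(c+v)$. Put $s_\infty=1+v/c$.*

b. *$M_N=\check C(\rho_N)$, where $\rho_N\to\check\rho^\star$. Put $s_\infty=k\theta^\star(1+v/c)$.*

*Then, almost surely,*
$$\frac{\|M_N\|}{N}\to\pi_k:=1-\frac{1+a_k}{s_\infty}>0,\qquad \frac{D(M_N)}N\to\pi_k^2 .$$

*Proof.* See Section 5.3.

Case (a) includes every solution of the data-driven Abramovich–Pascal rule in CM, Proposition 2. That rule equates $\rho/\langle\hat C(\rho),I\rangle$ to $c_N/(|\frac1n\sum_iP_i|^2-1)$, which still tends to $c/(c+v)$. The outliers in Theorem 2 may be in general position.

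As an example, take $C_{ij}=0.7^{|i-j|}$, as in the simulations of CM, and $c=1$. Then
$$v\approx1.92,\quad D^\star\approx0.66,\quad\theta^\star\approx0.387,\quad D_3\approx0.68,\quad D_{10}\approx1.47 .$$
Three aligned outliers put about 21% of the trace into one eigenvalue in case (a), and about 32% in case (b).

We now show that other weights can do much better. Consider the cone
$$\mathcal K=\Big\{\alpha I+\sum_{i=1}^np_iP_i:\ \alpha,p_i\ge0\Big\}.$$
It contains $\mathcal P_N$, Maronna's estimators with shrinkage toward $I$, and linear shrinkage of every subsample, including the unknown clean one. We will learn its best element. The idea is that only the projection of $C$ on the span of $\mathcal K$ matters. This span has dimension at most $n+1$, rather than order $N^2$, so $n$ samples suffice to estimate the projection robustly.

We use a variant of the spectral filter of Diakonikolas et al. (2016); see Zhu et al. (2022) for filters with breakdown point $1/2$. Given points $\xi_1,\dots,\xi_h$ of a Euclidean space, start with weights $q_i=1$. Repeat the following while $\sum_iq_i\ge h/2$.

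1. Record the weighted mean $\mu$ and the top eigenvalue $\lambda$ of the weighted covariance, both normalized by $\sum_iq_i$. Stop if $\lambda=0$.
2. Let $e$ be a unit top eigenvector and $m$ an unweighted median of all $h$ numbers $\langle\xi_i,e\rangle$. Put $r_i=(\langle\xi_i,e\rangle-m)^2$.
3. Replace $q_i$ by $q_i(1-r_i/r_{\max})$, where $r_{\max}=\max\{r_j:q_j>0\}$.

Each pass annihilates a weight, so there are at most $h$ passes. The output $\mathsf F(\xi_1,\dots,\xi_h)$ is the recorded $\mu$ with the smallest $\lambda$.

To define the estimator, split the indices uniformly at random into sets $J_1,J_2$ of sizes $\lfloor n/2\rfloor,\lceil n/2\rceil$. Let $\mathcal K_j$ be the cone generated by $I$ and the $P_i$ with $i\in J_j$. Let $\Pi_j$ be the orthogonal projector onto its span, and set
$$\mu_j=\mathsf F(\Pi_jP_i:\ i\notin J_j).$$
Then $\tilde C=\tilde M_1+\tilde M_2$, where $(\tilde M_1,\tilde M_2)$ minimizes
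$$\Phi(M_1,M_2)=|M_1+M_2|^2-2\langle\mu_1,M_1\rangle-2\langle\mu_2,M_2\rangle$$
over $\mathcal K_1\times\mathcal K_2$. This is a two-sided form of aggregation by sample splitting (cf. Tsybakov, 2003). It has no tuning parameter. Besides the projections, it takes at most $n$ eigenvector computations and one convex quadratic program in $n+2$ variables.

**Theorem 3 (Learning the best weights).** *Let Assumption 1 hold with $n\ge4$ and $k\le(\frac12-\delta)n$, where $0<\delta\le\frac12$. With probability at least $1-4e^{-\delta^2n/27}$,*
$$D(\tilde C)\le\min_{M\in\mathcal K}D(M)+\frac{\kappa}{\delta^4}\,\frac{|C|\,\|C\|}{\sqrt N}.$$

*Proof.* See Section 5.4.

No relation between $N$ and $n$ is required. Under Assumption 2 and for fixed $\delta$, the remainder is $O(N^{-1/2})$.

## 3. Application to minimax shrinkage

Fix $v>0$ and a sequence $K_N\ge4v+2$, and let
$$\mathcal C_N=\{C\succeq0:\ \operatorname{tr}C=N,\ |C-I|^2\le v,\ \|C\|\le K_N\}.$$
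Let $R_N=\inf_{\hat M}\sup\mathrm E\,D(\hat M)$. The infimum is over all estimators, randomized or not. The supremum is over $C\in\mathcal C_N$ and all data models satisfying Assumption 1 with at most $k_N$ outliers. Throughout this section,
$$c_N\to c\in(0,\infty),\qquad k_N/n\to\epsilon\in[0,1),\qquad c_\epsilon=\frac c{1-\epsilon}.$$

**Theorem 4 (Exact minimax risk).** *If $\epsilon<1/2$ and $K_N=o(\sqrt N)$, then*
$$R_N\to D^\star(c_\epsilon,v)=\frac{cv}{c+(1-\epsilon)v}.$$
*The estimator $\tilde C$ attains this limit without knowing $\epsilon$, $v$ or $K_N$.*

*Proof.* See Section 5.5.

The lower bound rests on the classical fact that linear shrinkage is a Bayes rule for an inverse Wishart prior (Haff, 1980). The new point is that this bound can be attained without knowing which samples are clean. Nonlinear shrinkage (Ledoit and Péché, 2011) can improve on $D^\star$ for particular spectra, but no method does so uniformly over $\mathcal C_N$.

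Neither restriction in Theorem 4 can be dropped.

**Proposition 1 (Outlier fraction and spectral norm).**

a. *If $k_N\ge n/2$, then*
$$\liminf R_N\ge\tfrac12\big(v+D^\star(c_\epsilon,v)\big)>D^\star(c_\epsilon,v).$$

b. *If $K_N\sim\omega\sqrt N$ with $0<\omega\le\sqrt v$, and $\epsilon>0$, then*
$$\liminf R_N\ge\omega^2\epsilon^2(1-\epsilon/2)^2 .$$
*This exceeds $D^\star(c_\epsilon,v)$ for all sufficiently small $c$.*

*Proof.* See Section 5.6.

Independence is needed as well. Let $R_N^{\rm ad}$ be the minimax risk when the values of the outliers, though not their positions, may depend on the clean samples.

**Proposition 2 (Adaptive outliers).** *If $K_N$ is bounded, then*
$$\liminf R_N^{\rm ad}\ge D^\star(c_\epsilon,v)+\epsilon\,\frac{c_\epsilon v^2}{(c_\epsilon+v)^2}.$$
*If also $\epsilon\le1/8$, then*
$$\limsup R_N^{\rm ad}\le D^\star(c_\epsilon,v)+\kappa(1+v)^2(1+c^{-1})\,\epsilon .$$

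*Proof.* See Section 5.7.

For fixed $c,v$ and small $\epsilon$, adaptivity therefore adds a cost of exact order $\epsilon$. A separation between independent and adaptive outliers was found for mean testing by Canonne et al. (2023).

## 4. Concluding remarks

The formula of CM is far more robust than the estimators for which it was derived. In the settings above, those estimators lose it after a bounded number of outliers. With $n$ replaced by the number of clean samples, the formula remains attainable and minimax for any fraction of independent outliers below one half.

Theorems 1 and 2 concern worst-case configurations. They do not exclude gains from Tyler's weights for particular outlier distributions. We have not optimized the constant in Theorem 3 or tested $\tilde C$ at moderate dimensions. The exact limit of $R_N^{\rm ad}$ remains open.

## 5. Proofs

Theorems 1 and 2 follow by comparing the contaminated fixed-point equation with two clean ones. The remaining proofs are independent of that comparison.

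### 5.1. Preliminaries on the fixed-point equation

We use three known facts, the last two under Assumption 2.

**(F1)** Equation (1) has a unique solution if $\theta\,\#\{i:x_i\in V\}<\dim V$ for every nonzero subspace $V\subseteq\mathbb R^N$ (Ollila and Tyler, 2014; Sun et al., 2014).

**(F2)** Without outliers, fix $0<\theta<\min\{1,c\}$ and write the solution as $I+\sum_iw_iz_iz_i^T$. Then $\max_i|nw_i-a(\theta)|\to0$ almost surely.

This is the uniform convergence $\max_i|\hat d_i-\hat\gamma|\to0$ in CM, Section 5.1, with $\rho=1-\theta/c_N$ and, in the limit, $\beta=(1-\rho)/(\rho\hat\gamma)$. Their spherical vectors differ from our Gaussian ones by factors tending uniformly to one.

**(F3)** For fixed $k$, let $W=\frac1n\sum_{i\in G}z_iz_i^T$. Almost surely, $\|W\|=O(1)$ and, uniformly in $i\in G$,
$$\langle z_iz_i^T,I\rangle\to1,\qquad\langle z_iz_i^T,C\rangle\to1+v,\qquad\langle z_iz_i^T,W\rangle\to1+v+c .$$
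These limits follow from concentration of Gaussian quadratic forms, after separating the term $\|z_i\|^4/(nN)$ in the last one. Averaging over $i$ gives $D((1-t)I+tW)\to L(t)$.

To check (3), take the scalar $F=F(\check\gamma;\rho)$ of CM, Theorem 2, and put $\theta=c(1-\rho)/(F+c(1-\rho))$. Their defining equations become
$$\frac{1-\rho}{\rho\check\gamma F}=a(\theta),\qquad F+c(1-\rho)=\rho\big(1+a(\theta)\big).$$
Their optimality condition is then $a(\theta)=v/c$, which gives (3).

For a solution of (1), write
$$\Sigma=\Sigma_G+\Sigma_O,\qquad\Sigma_G=I+\sum_{i\in G}w_iz_iz_i^T,$$
where $\Sigma_O$ collects the outlier terms. Then $\operatorname{tr}(\Sigma^{-1}\Sigma_O)=k\theta$, so $\Sigma_O\preceq k\theta\Sigma$. Consequently,
$$\Sigma_O\preceq\frac{k\theta}{1-k\theta}\Sigma_G\qquad\text{if }k\theta<1.\tag{4}$$

**Lemma 1.** *Let Assumptions 1 and 2 hold with $k$ fixed, and let $0<\theta_0<\min\{1,c\}$. Almost surely, the following holds for every sequence of solutions of (1), with parameters $\theta_N$.*

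a. *If $\limsup\theta_N\le\theta_0$, then $\limsup\max_{i\in G}nw_i\le a(\theta_0)$.*

b. *If $\theta_N\to\theta_0$, then $\|\Sigma_G-I-a(\theta_0)W\|\to0$.*

*Proof.* We use a monotonicity argument of the type in Yates (1995). For $Q\succeq0$ and positive weights $w$, define
$$d_i^Q(w)=\min_{y}\Big\{r^TQr+\sum_{j\in G\setminus\{i\}}\frac{y_j^2}{w_j}\Big\},\qquad r=z_i-\sum_{j\in G\setminus\{i\}}y_jz_j .$$
For invertible $Q$, this equals $z_i^T\big(Q^{-1}+\sum_{j\in G\setminus\{i\}}w_jz_jz_j^T\big)^{-1}z_i$. By the Sherman–Morrison formula, a solution of (1) with $\theta>0$ has $\theta<1$ and satisfies
$$w_i\,d_i^Q(w)=\frac\theta{1-\theta},\qquad i\in G,\tag{5}$$
with $Q=(I+\Sigma_O)^{-1}$.

Suppose that $(w,Q,\theta)$ and $(w',Q',\theta')$ satisfy (5), with $Q\preceq Q'$ and $0<\theta'\le\theta<1$. We claim that $w'\le w$ coordinatewise. Otherwise, let $\ell=\max_jw_j'/w_j>1$ be attained at $i$. Since $d_i$ increases with $Q$ and decreases with the weights,
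$$w_i'd_i^{Q'}(w')\ge\ell w_i\,d_i^Q(\ell w)=w_i\,d_i^{\ell Q}(w)>w_i\,d_i^Q(w).$$
The last inequality is strict because equality would force $Qr=0$ at the minimizer for $\ell Q$. Stationarity would then give $y=0$ and $d_i^Q(w)=0$, contrary to (5). The display contradicts $\theta'\le\theta$, which proves the claim.

Let $Q_0$ be the projector onto the orthogonal complement of the outliers. Then
$$Q_0\preceq(I+\Sigma_O)^{-1}\preceq I .$$
With $Q=I$, (5) is the equation of the clean sample alone. With $Q=Q_0$, it is the equation of the sample $(Q_0z_i)_{i\in G}$. The latter is Gaussian in dimension at least $N-k$. By interlacing, its covariance has limiting spectrum $\nu$ and normalized trace tending to one. Hence (F1) and (F2) apply to both samples.

Fix $0<\theta_-<\theta_0<\theta_+<\min\{1,c\}$. The claim gives, uniformly in $i$, $nw_i\le a(\theta_+)+o(1)$ when $\theta_N\le\theta_+$, and $nw_i\ge a(\theta_-)-o(1)$ when $\theta_N\ge\theta_-$. Let $\theta_\pm\to\theta_0$ along a countable set and use $\|W\|=O(1)$. ∎

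### 5.2. Proof of Theorem 1

*Upper bound.* Fix $0<\theta<\min\{1/k,\theta^\star\}$. We first check (F1). It holds for $V=\mathbb R^N$ and large $N$, since $\theta<c$. Almost surely, a proper subspace of dimension $d$ contains at most $d$ clean samples, and at most $d-1$ if it contains an outlier. Both $\theta d$ and $\theta(d-1+k)$ are less than $d$, so a solution exists.

By Lemma 1 and (4), $\|\Sigma_O\|=O(1)$. Its rank is at most $k$, so $|\Sigma_O|\to0$. The loss of $\Sigma/\langle\Sigma,I\rangle$ therefore tends to $L\big(a(\theta)/(1+a(\theta))\big)$. Now let $\theta\uparrow\min\{1/k,\theta^\star\}$.

*Lower bound.* For collinear outliers, $\Sigma_O$ has rank at most one and $\Sigma_O\prec\Sigma$. Every solution thus has $k\theta=\operatorname{tr}(\Sigma^{-1}\Sigma_O)<1$.

Take any sequence $M\in\mathcal P_N$ with bounded loss, and write
$$M=\frac1sI+\sum_{i\in G}\frac{w_i}sz_iz_i^T+M_O,\qquad t=\frac1s\sum_{i\in G}w_i .$$
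By (F3), $s\ge1+(1-o(1))\sum_Gw_i$. In particular, $t\le1+o(1)$. All summands of $M$ are positive semidefinite, so $|M_O|\le|M|=O(1)$. Since $M_O$ has rank at most one, $\langle M_O,I\rangle=|M_O|/\sqrt N\to0$.

Put $M_k=(1-t_k)I+t_kW$ and $Z=M_k-C$. Then $\|Z\|=O(1)$, so $\langle M_O,Z\rangle\to0$. By (F3), $\langle I,Z\rangle\to0$ and, uniformly in $i\in G$,
$$\langle z_iz_i^T,Z\rangle\to-(c+v)(t^\star-t_k).$$
It follows that
$$D(M)\ge D(M_k)+2\langle M-M_k,Z\rangle=D_k+2(c+v)(t^\star-t_k)(t_k-t)+o(1).$$
If $k\le1/\theta^\star$, then $t_k=t^\star$. Otherwise $t_k<t^\star$, and Lemma 1(a) gives $\sum_Gw_i\le a_k+o(1)$, whence $t\le t_k+o(1)$. In both cases, $\liminf D(M)\ge D_k$. ∎

### 5.3. Proof of Theorem 2

Write $M_N=\Sigma/s$, where $\Sigma$ solves (1) with parameter $\theta$. In case (a), $s\to1+v/c$. In case (b), (2) and (3) give $\theta s\to\theta^\star(1+v/c)$.

Let $\phi=o(N^{-1/2})$ bound the angles in the statement. Then $\|\Sigma_O\|\ge(1-\phi^2)\operatorname{tr}\Sigma_O$, so the other eigenvalues of $\Sigma_O$ sum to at most $\phi^2Ns$. Therefore
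$$k\theta\le\operatorname{tr}\big((I+\Sigma_O)^{-1}\Sigma_O\big)\le1+\phi^2Ns .$$
In both cases, $s$ is bounded along any subsequence on which $\theta\ge1/k$. Hence $\limsup\theta\le1/k$.

Lemma 1(a) now gives $\|\Sigma_G\|=O(1)$ and
$$\limsup\langle\Sigma_G,I\rangle\le1+a_k<1+v/c\le\liminf s .$$
Thus $\operatorname{tr}\Sigma_O$, and with it $\|\Sigma_O\|$, is at least of order $N$. By (4), this forces $\theta\to1/k$.

Consequently $s\to s_\infty$, and Lemma 1(b) gives $\langle\Sigma_G,I\rangle\to1+a_k$. Both $\operatorname{tr}\Sigma_O/(Ns)$ and $\|\Sigma_O\|/(Ns)$ then tend to $\pi_k$. Since $\|\Sigma_G/s-C\|=O(1)$, the two conclusions follow. ∎

### 5.4. Proof of Theorem 3

#### 5.4.1. Some preliminaries

**Lemma 2.** *For $i\in G$ and every deterministic symmetric $M$,*
$$\mathrm E\langle P_i-C,M\rangle^2\le\sigma^2|M|^2,\qquad\sigma^2=2000\,\|C\|^2/N .$$

*Proof.* With $M'=M-\langle C,M\rangle I$, we have
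$$\langle P_i-C,M\rangle=\frac{z_i^TM'z_i}{\|z_i\|^2},\qquad\operatorname{tr}CM'=0 .$$
Let $\|\cdot\|_F$ be the unnormalized Frobenius norm. Since $\|C\|_F^2\le N\|C\|$,
$$\|C^{1/2}M'C^{1/2}\|_F\le\|C\|\|M\|_F+\tfrac1N\|C\|_F^2\|M\|_F\le2\|C\|\|M\|_F .$$
Thus $\mathrm E(z_i^TM'z_i)^2\le8N\|C\|^2|M|^2$. The event $\|z_i\|^2\ge N/2$ contributes at most $32\|C\|^2|M|^2/N$ to the expectation.

Also,
$$\mathrm E(\|z_i\|^2-N)^4=12(\operatorname{tr}C^2)^2+48\operatorname{tr}C^4\le60N^2\|C\|^2 .$$
The complementary event therefore has probability at most $960\|C\|^2/N^2$. As $|P_i-C|^2\le2N$, it contributes at most $1920\|C\|^2|M|^2/N$. ∎

The next lemma is a version of a result of Charikar et al. (2017). We include its proof, which uses the barrier method of Batson et al. (2012).

**Lemma 3.** *Consider at most $h$ independent vectors $Z_i\in\mathbb R^d$ with $\mathrm EZ_iZ_i^T\preceq\sigma^2I$, and let $0<p<1$. With probability at least $1-e^{-ph/3}$, some index set $T$ omitting at most $2ph$ of them satisfies*
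$$\sum_{i\in T}Z_iZ_i^T\preceq\frac{2\sigma^2(d+h)}p\,I .$$

*Proof.* Put $b=2\sigma^2/p$, $u_i=(d+i)b$ and $A_0=0$. We maintain
$$A_i\prec u_iI,\qquad\operatorname{tr}(u_iI-A_i)^{-1}\le1/b .$$
At step $i$, let $R=(u_iI-A_{i-1})^{-1}$. Since $x^{-1}+bx^{-2}\le(x-b)^{-1}$ for $x>b$, we have $\operatorname{tr}R+b\operatorname{tr}R^2\le1/b$. Define
$$U_i=Z_i^TRZ_i+\frac{Z_i^TR^2Z_i}{b\operatorname{tr}R^2}.$$
If $U_i\ge1$, omit $i$ and keep $A_i=A_{i-1}$. Otherwise, set $A_i=A_{i-1}+Z_iZ_i^T$. In that case $Z_i^TRZ_i<1$, so $A_i\prec u_iI$, and
$$\operatorname{tr}(u_iI-A_i)^{-1}=\operatorname{tr}R+\frac{Z_i^TR^2Z_i}{1-Z_i^TRZ_i}\le\operatorname{tr}R+b\operatorname{tr}R^2\le\frac1b .$$
Given the past, $U_i$ has mean at most $2\sigma^2/b=p$. The number of omissions is thus dominated by a $\mathrm{Binomial}(h,p)$ variable, and Chernoff's bound applies. ∎

**Lemma 4.** *Let $\eta>0$ and $0<\delta\le\frac12$. Suppose a set $T$ of at least $(\frac12+\delta)h$ indices satisfies $\sum_{T}\langle\xi_i-\mu_0,e\rangle^2\le\eta h$ for all unit vectors $e$. Then $\mathsf F(\xi_1,\dots,\xi_h)$ is within distance $5\sqrt{\eta/\delta^3}$ of $\mu_0$.*

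*Proof.* In any pass, at least $\delta h$ indices of $T$ lie weakly on each side of the median $m$. Hence $(m-\langle\mu_0,e\rangle)^2\le\eta/\delta$, and $\sum_Tr_i\le4\eta h/\delta$. On the other hand, $\sum_iq_ir_i\ge\lambda h/2$.

If $\lambda>\Lambda:=16\eta/\delta^2$, at most a fraction $\delta/2$ of the weight removed in the pass comes from $T$. If this held in every pass, $T$ would lose at most $\delta h/2$ in total. The total weight would stay above $h/2$ and the procedure would never stop. So the selected pass has $\lambda\le\Lambda$.

In that pass, $\sum_Tq_i\ge\delta h$. Let $\mu_T$ be the weighted mean over $T$. By Jensen's inequality in each direction, $\mu_T$ is within $\sqrt{\Lambda/\delta}$ of $\mu$ and within $\sqrt{\eta/\delta}$ of $\mu_0$. Add the two bounds. ∎

#### 5.4.2. Main proof

Fix $j\in\{1,2\}$, and let $h\ge n/3$ be the size of the complement of $J_j$. By Hoeffding's inequality for sampling without replacement, this complement contains at least $(\frac12+\frac{2\delta}3)h$ clean indices, except with probability $e^{-2\delta^2h/9}$.

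Condition on the split and on the $P_i$ with $i\in J_j$. The range of $\Pi_j$ is then fixed, and its dimension $d$ satisfies $d+h\le n+1\le3h$. The vectors $\Pi_j(P_i-C)$, $i\in G\setminus J_j$, are independent. By Lemma 2, they satisfy the hypothesis of Lemma 3.

Apply Lemma 3 with $p=\delta/6$. Then apply Lemma 4 with $\mu_0=\Pi_jC$, margin $\delta/3$ and $\eta=36\sigma^2/\delta$. A union bound shows that, with probability at least $1-4e^{-\delta^2n/27}$,
$$|\mu_j-\Pi_jC|\le\Delta:=156\,\sigma/\delta^2,\qquad j=1,2 .$$

For $M_j\in\mathcal K_j$ and $M=M_1+M_2$, positivity gives
$$|M_1|^2+|M_2|^2\le|M|^2.\tag{6}$$
Thus the two halves cannot cancel, whatever the outliers are. In particular, $\Phi$ attains its minimum. On the event above,
$$\big|\Phi(M_1,M_2)-D(M)+|C|^2\big|\le2\Delta(|M_1|+|M_2|)\le3\Delta|M|.\tag{7}$$

Since $\Phi(\tilde M_1,\tilde M_2)\le\Phi(0,0)=0$, (7) yields $|\tilde C|\le2|C|+3\Delta$. The projection $M^\circ$ of $C$ on the cone $\mathcal K=\mathcal K_1+\mathcal K_2$ satisfies $|M^\circ|\le|C|$. Applying (7) to both $\tilde C$ and $M^\circ$ gives
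$$D(\tilde C)\le D(M^\circ)+9\Delta(|C|+\Delta).$$
The theorem follows because $\|C\|/\sqrt N\le|C|$. ∎

### 5.5. Proof of Theorem 4

*Upper bound.* Let $S_G$ be the average of the clean $P_i$, and put $M_t=(1-t)I+tS_G\in\mathcal K$ with $t=v/(v+c_\epsilon)$. Lemma 2 implies $|\mathrm EP_i-C|\le\sigma$. Since $|P_i|^2=N$, the bias–variance decomposition gives
$$\mathrm E\,D(M_t)\le\big((1-t)\sqrt v+\sigma\big)^2+\frac{t^2N}{n-k_N}\to D^\star(c_\epsilon,v),\tag{8}$$
uniformly over $\mathcal C_N$. The remainder in Theorem 3 also vanishes uniformly. Finally, $|\mu_j|\le\sqrt N$ always, so (6) gives $|\tilde C|\le3\sqrt N$ and $D(\tilde C)\le16N$. The exceptional event of Theorem 3 thus contributes $o(1)$.

*Lower bound.* Fix $0<u<v$ and put $b=\lceil N/u\rceil$. Let $\Gamma=bY^{-1}$, where $Y$ is a standard $N\times N$ Wishart matrix with $N+b+1$ degrees of freedom. The inverse Wishart moment formulas give
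$$\mathrm E\Gamma=I,\qquad\mathrm E|\Gamma|^2=\frac{b(N+b)}{(b+1)(b-2)}\to1+u .$$
The Marchenko–Pastur law and the convergence of the smallest Wishart eigenvalue to its lower edge (Silverstein, 1985) give, in probability,
$$\langle\Gamma,I\rangle\to1,\qquad|\Gamma|^2\to1+u,\qquad\|\Gamma\|\to(\sqrt u+\sqrt{1+u})^2<4v+2 .$$
Hence $C=\Gamma/\langle\Gamma,I\rangle$ belongs to $\mathcal C_N$ with probability tending to one. Also, $|\Gamma|^2$ is uniformly integrable, since it converges in probability to the limit of its means.

Draw $g=n-k_N$ clean samples from $\mathcal N(0,\Gamma)$. The factor $\langle\Gamma,I\rangle$ is absorbed by the $\tau_i$. Projection onto the convex set $\mathcal C_N$ cannot increase the loss, so we may assume $|\hat M|^2\le1+v$.

By uniform integrability, discarding the event $C\notin\mathcal C_N$ and replacing the target $C$ by $\Gamma$ changes the average risk by $o(1)$, uniformly in $\hat M$. For any admissible way of generating the outliers, the posterior mean $B=\mathrm E[\Gamma\mid x_1,\dots,x_n]$ therefore gives
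$$R_N\ge\mathrm E|B-\Gamma|^2-o(1)=u-\mathrm E|B-I|^2-o(1).\tag{9}$$

For an index set $A$, let $W_A$ be the average of $x_ix_i^T$ over $A$. If these samples are conditionally independent $\mathcal N(0,\Gamma)$ vectors, then
$$\mathrm E|W_A-I|^2=\mathrm E|\Gamma-I|^2+\frac{\mathrm E\big(N\langle\Gamma,I\rangle^2+|\Gamma|^2\big)}{\#A}\to u+\lim\frac N{\#A}.\tag{10}$$
By conjugacy, the posterior mean given the clean samples is
$$B_G=I+\frac g{b+g}(W_G-I),\qquad\frac g{b+g}\to\frac u{u+c_\epsilon}.$$

Take fixed outliers in fixed positions. Then $B=B_G$, and (9) and (10) give
$$\liminf R_N\ge u-\frac{u^2}{u+c_\epsilon}=D^\star(c_\epsilon,u).$$
Let $u\uparrow v$. ∎

### 5.6. Proof of Proposition 1

(a) Since $2g\le n$, we can fill two disjoint blocks $A,A'$ of size $g$ using independent copies of $\Gamma$. Put fixed vectors in the remaining positions. A hidden fair coin decides which block is clean, and hence which copy is the target.

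Then $B=(B_A+B_{A'})/2$. The two terms are independent with mean $I$, so
$$\mathrm E|B-I|^2\to\frac{u^2}{2(u+c_\epsilon)}.$$
Apply (9) and let $u\uparrow v$.

(b) Take $0<\omega'<\omega$ and $0<\epsilon'<\epsilon$. Let $\Gamma_j=\operatorname{diag}(\ell_j,1,\dots,1)$, with
$$\ell_1=\omega'\sqrt N,\qquad\ell_0=(1-\epsilon')^2\ell_1 .$$
Their trace normalizations $C^{(0)},C^{(1)}$ belong to $\mathcal C_N$ for large $N$, and
$$|C^{(1)}-C^{(0)}|^2\to\omega'^2(2\epsilon'-\epsilon'^2)^2 .$$

The density of $\mathcal N(0,\Gamma_1)$ is everywhere at least $1-\epsilon'$ times that of $\mathcal N(0,\Gamma_0)$. A clean sample from $\mathcal N(0,\Gamma_1)$ is therefore also a sample from $\mathcal N(0,\Gamma_0)$ with a $\mathrm{Binomial}(n,\epsilon')$ number of independent outliers. This number is at most $k_N$ with probability tending to one.

Every estimator with values in $\mathcal C_N$ consequently has risk at least $|C^{(1)}-C^{(0)}|^2/4-o(1)$ in one of the two models. Let $\omega'\uparrow\omega$ and $\epsilon'\uparrow\epsilon$. The last assertion follows from $D^\star(c_\epsilon,v)<c_\epsilon$. ∎

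### 5.7. Proof of Proposition 2

*Lower bound.* In the model of Section 5.5, choose $G$ uniformly among sets of size $g$. Draw a fresh matrix from the posterior of $\Gamma$ given the clean samples. Draw the outliers independently from the centered Gaussian law with that covariance.

For every $G$, the full data then have the same law as $n$ clean samples under the prior. So $G$ remains uniform given the data. Given both $G$ and the data, the mean of $\Gamma$ is still $B_G$. Averaging over $G$ and using (10) gives
$$B=I+\frac g{b+g}\big(W_{\{1,\dots,n\}}-I\big),\qquad\mathrm E|B-I|^2\to\frac{u^2(u+c)}{(u+c_\epsilon)^2}.$$
The argument for (9) applies to $R_N^{\rm ad}$. Use $c_\epsilon-c=\epsilon c_\epsilon$ and let $u\uparrow v$.

*Upper bound.* Consider any sequence $C\in\mathcal C_N$, and put $m=|C|^2$. For distinct clean indices, conditioning on $z_j$ shows that $\langle P_i,P_j\rangle/m$ converges in law to $\chi_1^2$.

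Divide the median of the numbers $\langle P_{2j-1},P_{2j}\rangle$, $j\le n/2$, by the median of $\chi_1^2$. Clip the result to $[1,1+v]$ and call it $\hat m$. The clean pairs are independent, and at most a fraction $2\epsilon+o(1)$ of the pairs contain an outlier. The $\chi_1^2$ quantile function is Lipschitz on a neighborhood of $[\frac14,\frac34]$, so $|\hat m-m|\le\kappa m\epsilon+o_P(1)$. Since $\|C\|$ is bounded, concentration of quadratic forms then gives
$$\zeta:=\max_{i\in G}|\hat m-\langle P_i,C\rangle|\le\kappa m\epsilon+o_P(1).$$
The variable $\zeta$ is also uniformly bounded.

Let $M=\alpha I+\sum_ip_iP_i$ minimize
$$\Psi=|M|^2-2\alpha-2\hat m\sum_ip_i$$
over $\alpha,p_i\ge0$. A minimizer exists because $|M|\ge\langle M,I\rangle=\alpha+\sum_ip_i$. Optimality under scaling of all the coefficients gives
$$|M|^2=\alpha+\hat m\sum_ip_i\le\hat m|M|,$$
so $\sum_ip_i\le\hat m$.

Let $M_O=\sum_Op_iP_i$ and $p_O=\sum_Op_i$. Optimality under scaling of the outlier coefficients alone, together with $\operatorname{rank}M_O\le k_N$, gives
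$$\hat mp_O=\langle M,M_O\rangle\ge|M_O|^2,\qquad k_N|M_O|^2\ge Np_O^2 .$$
Thus $p_O\le\hat mk_N/N$.

For any choice of coefficients, the loss equals $m+\Psi+2\sum_ip_i(\hat m-\langle P_i,C\rangle)$. Compare $M$ with the matrix $M_t$ of (8), using $\langle P_i,C\rangle\ge0$ for the outliers. This gives
$$D(M)\le D(M_t)+2(1+\hat m)\zeta+2\hat m^2k_N/N .$$
Take expectations and use (8) and $k_N/N\to\epsilon/c$. ∎
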